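# Limits of Momentum Acceleration for Multigrid Cycles beyond SPD Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric positive definite (SPD) systems, acceleration makes a multigrid cycle with $k$ recursive calls uniformly convergent for two-grid factors $\delta<1-1/k^2$, compared with $\delta<1-1/k$ for the plain cycle. Niu and Hu suggested that their momentum accelerated cycles could be extended beyond SPD problems. We show that, under a two-grid assumption alone, the gain does not survive this extension. Our lower bounds hold in a black-box model and use vector-valued problems with many components on an unsmoothed aggregation hierarchy.

Let $K=(1-\delta)^{-(J-1)}$, where $J$ is the number of levels. For smooth strongly convex minimization, the best reduction of the energy error that can be guaranteed with $N$ coarsest-level solves is exactly $(1-1/K)^N$, even with randomization. Plain V-cycles attain it, and the threshold for uniform convergence is $1-1/k$. Suppose in addition that the curvature stays within a factor $\Lambda\ge2$ of a quadratic form satisfying the same two-grid bound. Then the number of gradients and coarsest-level solves that deterministic methods need to halve the error is of order $\min\{K,\sqrt{\Lambda K}\}$ for large $K$. Finally, for nonsymmetric positive definite systems, no deterministic cycle converges uniformly when $\delta>1-1/k$.

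**Key words.** Multigrid, Convex optimization, Nesterov acceleration, AMLI-cycle, Lower bounds

**AMS subject classifications.** 65N55, 65F10, 90C25, 90C60

## 1. Introduction

The convergence of a multigrid (MG) method is often deduced from that of its two-grid method. If the two-grid factor is at most $\delta$ on every level, then the $k$-fold V-cycle ($k$V-cycle) converges uniformly for $\delta<1-1/k$. For SPD systems, the algebraic multilevel iteration (AMLI)-cycle enlarges this range to $\delta<1-1/k^2$ by means of Chebyshev polynomials [2, 13]. The K-cycle [10] uses inner Krylov iterations for the same purpose.

Niu and Hu [9] viewed the coarse problems as minimization problems and solved them by the heavy ball and Nesterov methods. For the resulting H- and N-cycles with $k=2$, they report the thresholds $0.5464$ and $0.7071$, against $0.5$ for the W-cycle. Since Nesterov's method does not need a quadratic objective, they suggest that the N-cycle could be carried over to other problems, and they name non-SPD linear systems as a target.

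The suggestion is plausible. The analysis of the $k$V-cycle holds unchanged for convex minimization, and Nesterov's method gains the same square root for smooth strongly convex functions as Chebyshev iteration does for quadratics. In this work, we show that these two facts cannot be combined. With $K=(1-\delta)^{-(J-1)}$, our results are the following.

1. For smooth strongly convex problems with two-grid factor $\delta$, no algorithm improves on the worst-case bound of the plain V-cycle per coarsest-level solve (Theorem 3.1). Hence, if $\delta>1-1/k$, no cycle with $k$ recursive calls converges uniformly, and the plain $k$V-cycle is optimal up to a constant factor (Corollary 3.2).
2. Suppose the curvature stays within a factor $\Lambda\geq2$ of a quadratic form that also has two-grid factor $\delta$. Then the deterministic complexity of halving the error is of order $\min\{K,\sqrt{\Lambda K}\}$ for large $K$ (Theorem 4.1). Thus the benefit of momentum decreases as the nonlinearity grows, and it disappears when $\Lambda$ is of order $K$.
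3. For a family of nonsymmetric positive definite systems with two-grid factor $\delta$, the best deterministic error reduction is exactly $(K-1)/(K+1)$ per coarsest-level solve (Theorem 5.1). An over-relaxed V-cycle attains it.

These are black-box results. An algorithm may combine evaluations, smoothing steps and coarsest-level solves in any way, but it has no other access to the problem. The hard problems have many coupled components, and their number grows with the number of calls allowed. In the convex case, the two-grid bound is assumed for the given objective, not for all of its linear perturbations.

The closest earlier results come from optimization. Guzmán and Nemirovski [5] showed that acceleration essentially fails for functions that are smooth in the maximum norm. Dragomir, Taylor, d'Aspremont and Bolte [4] showed that the $O(1/N)$ rate of the Bregman gradient method is optimal, up to a factor of two, among span-based methods. Adil, Bullins, Jambulapati and Sidford [1] proved lower bounds for zero-respecting methods with $\ell_p$ proximal and ball oracles. These results do not involve nested subspaces. To locate a multigrid threshold, the hard function must satisfy the two-grid bound on every level with no loss in the constant, because any loss is raised to the power $J-1$.

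We borrow several standard devices: maxima of functions with hidden directions [7], smoothing of such maxima [4, 5], the tridiagonal chain [8], and random rotations and the even–odd splitting of a chain [14]. We add two ingredients. The first is a criterion that transfers the two-grid bound exactly from quadratics to convex functions (Lemma 2.2). The second is a smoothing along the chain, which makes the factors $\sqrt\Lambda$ and $\sqrt K$ multiply.

Section 2 describes the cycles, the model hierarchy and the class of algorithms. Sections 3 and 4 treat convex problems, section 5 treats nonsymmetric systems, and section 6 lists what remains open.

## 2. Preliminaries

In this section, we recall the plain cycles for convex minimization and set up the model used in the lower bounds.

### 2.1. Multigrid for Convex Minimization

Let $\mathcal V_1\supset\dots\supset\mathcal V_J$, $J\ge2$, be finite-dimensional spaces, and let $\mathcal W_\ell\subset\mathcal V_\ell$. Let $F$ be differentiable and strongly convex on $\mathcal V_1$, with minimum $F^*$. We call $F(X)-F^*$ the energy error. As in subspace correction methods [12], smoothing on level $\ell$ is exact minimization along $\mathcal W_\ell$.

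**Algorithm 2.1** ($k$V-cycle on level $\ell$, applied to $X$)

1. If $\ell=J$, return the minimizer of $F$ over $X+\mathcal V_J$.
2. Presmoothing: replace $X$ by the minimizer of $F$ over $X+\mathcal W_\ell$.
3. Coarse-grid correction: apply the cycle on level $\ell+1$ to $X$, $k$ times.
4. Postsmoothing: repeat step 2 and return $X$.

Fix $\delta\in(0,1)$. Given $X\in\mathcal V_1$ and $\ell<J$, let $X'$ minimize $F$ over $X+\mathcal W_\ell$, and let $Y$ minimize $F$ over $X'+\mathcal V_{\ell+1}$. We say that $F$ *has two-grid factor $\delta$* if, for all such $X$ and $\ell$,

$$F(Y)\le\delta F(X)+(1-\delta)\min_{X+\mathcal V_\ell}F.\tag{2.1}$$

For a quadratic $F$, this says that the symmetric two-grid method has convergence factor at most $\delta$, which is the assumption in [9]. Throughout, $K=(1-\delta)^{-(J-1)}$. The next proposition is the classical perturbation argument.

**Proposition 2.1.** *Assume (2.1) and put $q=k(1-\delta)$. One $k$V-cycle multiplies the energy error by at most $1-s_1$, where $s_1=1/K$ if $k=1$, and in general*

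$$\frac1{s_1}\le q^{-(J-1)}+k\sum_{j=1}^{J-1}q^{-j}.\tag{2.2}$$

*The same holds without postsmoothing.*

*Proof.* Suppose the cycle on level $\ell+1$ multiplies the error of its own subspace problem by at most $1-s_{\ell+1}$, where $s_J=1$. Put $\rho=(1-s_{\ell+1})^k$. After step 3, the energy is at most $\rho F(X)+(1-\rho)F(Y)$. By (2.1), we may therefore take

$$s_\ell=(1-\delta)\bigl(1-(1-s_{\ell+1})^k\bigr).$$

For $k=1$ this gives $s_1=1/K$. In general, $(1-s)^k\le1/(1+ks)$ gives $1/s_\ell\le(k+1/s_{\ell+1})/q$, and (2.2) follows. ∎

### 2.2. An Aggregation Hierarchy

Fix an integer $m\ge1/(1-\delta)$ and let $d=m^{J-1}$. Give the base-$m$ digit $0$ the weight $1-\delta$, and every other digit the weight $\delta/(m-1)$. For $1\le i\le d$, let $r_i$ be the product of the weights of the $J-1$ digits of $i-1$. Then $\sum_i r_i=1$ and $r_i\le r_1=1/K$.

On $V=\mathbb R^d$ we use the energy norm

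$$|x|^2=\sum_{i=1}^d\frac{(x(i)-x(i-1))^2}{r_i},\qquad x(0)=0.$$

Its inner product is $\langle\cdot,\cdot\rangle$, and $\Pi_U$ denotes the orthogonal projection onto $U$. Let $b(x)=x(d)$ and $c(i)=r_1+\dots+r_i$. Then $b(x)=\langle x,c\rangle$ and $|c|=1$.

Let $V_\ell$ consist of the vectors that are constant on consecutive aggregates of $m^{\ell-1}$ nodes. Let $W_\ell$ consist of the vectors in $V_\ell$ that vanish at all nodes divisible by $m^\ell$. When $\delta=1-1/m$, all $r_i$ are equal, and this is unsmoothed aggregation with block relaxation for the one-dimensional Poisson equation. For every $\delta$,

$$W_\ell\subset\ker b,\qquad |z|^2=K\,b(z)^2\ \ (z\in V_J),\qquad|\Pi_{V_J}c|^2=1/K.\tag{2.3}$$

The increments $x(i)-x(i-1)$ are orthogonal coordinates on $V$. Those that may be nonzero in $V_\ell$ fall into consecutive groups of $m$. Only the first in each group may be nonzero in $V_{\ell+1}$, and it carries the fraction $1-\delta$ of the group's total weight. On $V_\ell$, the smoother $S_\ell=I-\Pi_{W_\ell}$ redistributes the total increment of each group in proportion to the $r_i$. Hence $S_\ell V_{\ell+1}=S_\ell V_\ell$, and

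$$|(I-\Pi_{V_{\ell+1}})S_\ell x|^2=\delta|S_\ell x|^2\ \ (x\in V_\ell),\qquad|S_\ell z|^2=(1-\delta)|z|^2\ \ (z\in V_{\ell+1}).\tag{2.4}$$

Our problems have $n$ components, so $\mathcal V_\ell=V_\ell^n$ and $\mathcal W_\ell=W_\ell^n$. We regard $X\in V^n$ as a $d\times n$ matrix, so that $Xv\in V$ for $v\in\mathbb R^n$. Squared norms are summed over the columns. Projections and $b$ act columnwise, so $b(X)\in\mathbb R^n$.

**Lemma 2.2.** *Let $F$ be differentiable and strongly convex on $V^n$. Suppose that for every $Y$ there is a function $f\le F$ with $f(Y)=F(Y)$, of the form*

$$f(X)=\langle XM,X\rangle+h(b(X)),\qquad M\in\mathbb R^{n\times n}\text{ SPD},\quad h:\mathbb R^n\to\mathbb R\text{ convex}.\tag{2.5}$$

*Then $F$ has two-grid factor $\delta$.*

*Proof.* Replacing $h$ by a supporting affine function at $b(Y)$, we may assume that $h$ is affine. After an orthogonal change of basis in $\mathbb R^n$,

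$$f=\sum_i\mu_i|x_i-\beta_ic|^2+\text{const},\qquad\mu_i>0.$$

By (2.4), every such $f$ satisfies (2.1). Since $c\perp W_\ell$, every such $f$ has the same minimizer $X'=S_\ell X$ over $X+W_\ell^n$. Choosing $f$ to touch $F$ at $X'$ shows that $X'$ also minimizes $F$ there.

Now let $Y$ minimize $F$ over $X'+V_{\ell+1}^n$, and choose $f$ to touch $F$ at $Y$. The two gradients agree at $Y$, so $Y$ is also the two-grid iterate for $f$. Therefore

$$F(Y)=f(Y)\le\delta f(X)+(1-\delta)\min_{X+V_\ell^n}f\le\delta F(X)+(1-\delta)\min_{X+V_\ell^n}F.\qquad∎$$

### 2.3. The Class of Algorithms

An algorithm knows the hierarchy, has unlimited memory and arithmetic, and learns about $F$ through at most $Q$ calls of the following kinds. The point $X$ and the linear functional $\tau$ are arbitrary.

- *Evaluation:* return $F(X)$ and $\nabla F(X)$.
- *Smoothing:* minimize $F-\tau$ over $X+U^n$, for any subspace $U\subset\ker b$.
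- *Coarsest-level solve:* minimize $F-\tau$ over $X+V_J^n$.
- *Search:* minimize $F-\tau$ over $X+D$, for any subspace $D\subset V^n$ of dimension at most $Q$.

The functional $\tau$ allows modified right-hand sides, as in the full approximation scheme [3]. Searches include exact line searches and the minimization over previous directions used in the K-cycle. The output $\widehat X$ is arbitrary, and errors are compared with that of the initial guess $0$.

For $k\ge2$, a *$k$-cycle* is an iteration that uses at most $C_0k^J$ evaluations and coarsest-level solves per step, with $C_0$ independent of $J$ and $n$. The number of its other calls, and the dimensions of its searches, need only be bounded independently of $n$. This covers the $k$V-, AMLI-, H-, N- and K-cycles built from these calls, with any parameters, outer acceleration, or reuse of earlier information.

## 3. Optimality of the Plain Cycles

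In this section, we show that the V-cycle bound in Proposition 2.1 cannot be improved. The hard function is a smoothed maximum of copies of $|x-c|^2$ with decreasing weights. A coarsest-level solve lowers a newly discovered copy by only the fraction $1/K$, so the copies below that level stay hidden.

**Theorem 3.1.** *Let $N\ge0$, $Q\ge1$ and $\varepsilon\in(0,1)$. There are an integer $n$ and a random function $F$ on $V^n$ with the following properties. Every realization is $C^\infty$ and strongly convex, has a Lipschitz gradient, and has two-grid factor $\delta$. Every algorithm, possibly randomized, that makes at most $Q$ calls, including at most $N$ coarsest-level solves, satisfies*

$$F(\widehat X)-F^*\ge(1-\varepsilon)\Bigl(1-\frac1K\Bigr)^N\bigl(F(0)-F^*\bigr)$$

*with probability at least $1-\varepsilon$.*

*Proof.* **Step 1: the function.** Put $\rho=(1-1/K)^N$. Define $\gamma$ by $(1-\gamma)^p=1-1/K$, where the integer $p$ is so large that $(1-\gamma)^{3Q+2}\ge1-\varepsilon/2$. Set

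$$T=3Q+pN+1,\qquad a_t=(1-\gamma)^t,\qquad\eta=\frac{\varepsilon\rho}{2T},\qquad\zeta=\frac{\gamma\sqrt\eta}2.$$

Let $v_0,\dots,v_{T-1}$ be a uniformly random orthonormal system in $\mathbb R^n$, and let

$$\pi_t(X)=a_t\bigl(|Xv_t-c|^2+\eta|X|^2\bigr)>0.$$

Choose a convex $C^\infty$ function $\chi$ that vanishes on $(-\infty,1-\gamma]$, is positive elsewhere, and has $\chi(1)=1$. For a vector $s$ with positive entries, define $\Psi(s)>0$ by $\sum_t\chi(s_t/\Psi(s))=1$. As the gauge of a convex set, $\Psi$ is convex and homogeneous of degree one. It is nondecreasing in each entry, and it is $C^\infty$ by the implicit function theorem. Moreover,

$$\max_ts_t\le\Psi(s)\le\frac{\max_ts_t}{1-\gamma},\tag{3.1}$$

and deleting entries smaller than $(1-\gamma)\max_ts_t$ does not change $\Psi(s)$. We define

$$F^{(t)}=\Psi(\pi_0,\dots,\pi_{t-1}),\qquad F=F^{(T)}.$$

Given $Y$, let $\xi_t\ge0$ be the partial derivatives of $\Psi$ at $(\pi_t(Y))_t$. By convexity and homogeneity, $f=\sum_t\xi_t\pi_t$ satisfies $f\le F$ and $f(Y)=F(Y)$. By (3.1), $\sum_t\xi_t\ge1$. Thus $f$ has the form (2.5) with $M\succeq\eta a_{T-1}I$. This proves strong convexity and, by Lemma 2.2, the two-grid bound. Each $F^{(t)}$ is strongly convex for the same reason.

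All $\pi_t$ are comparable to $1+|X|^2$, and $|\nabla\pi_t|^2=O(1+|X|^2)$. The first and second derivatives of $\Psi$ are homogeneous of degrees $0$ and $-1$. Hence $\nabla^2F$ is bounded.

**Step 2: a simulated run.** Fix the random choices of the algorithm. We keep an index $t$, initially $0$. At each call, let $t'=t+3+p$ for a coarsest-level solve and $t'=t+3$ otherwise. We answer the call using $F^{(t')}$ and then replace $t$ by $t'$. We stop the run if it would exceed either budget, so $t\le T-1$ throughout.

Consider one call. Let $Y$ be its evaluation point or the minimizer returned. Let $U$ be its subspace, with $U=\{0\}$ for evaluations and searches. Then $(I-\Pi_U)Y$ lies in a space $\mathcal Y$ of dimension at most $Q+1$ that is determined by the call, and hence by $v_0,\dots,v_{t-1}$. The point $Y$ itself is determined by $v_0,\dots,v_{t'-1}$. We say that the call is *good* if

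$$|Zv_t|\le\zeta|Z|\ \ (Z\in\mathcal Y),\qquad|Yv_s|\le\zeta|Y|\ \ (s\ge t').\tag{3.2}$$

The output is good if $|\widehat Xv_t|\le\zeta|\widehat X|$ for the final index $t$.

Given the vectors already used, each later vector $v$ is uniform on the unit sphere of a subspace of dimension at least $n-T$. Thus $\mathbb E|Zv|^2\le|Z|^2/(n-T)$ for any $Z$ determined by the vectors already used. Apply Markov's inequality to $|Yv_s|^2$, and to the sum of $|Zv_t|^2$ over an orthonormal basis of $\mathcal Y$. It follows that all calls and the output are good, except with probability at most

$$\frac{(Q+1)(Q+1+T)}{\zeta^2(n-T)}.$$

We choose $n$ so that this is at most $\varepsilon$.

**Step 3: good calls are answered correctly.** Let $\sigma=|(I-\Pi_U)c|$. By (2.3), $\sigma^2=1-1/K$ for a coarsest-level solve and $\sigma=1$ otherwise. In both cases $a_{t'}=(1-\gamma)^3\sigma^2a_t$. By (3.2),

$$|Yv_t-c|^2\ge|(I-\Pi_U)(Yv_t-c)|^2\ge\sigma^2-2\sigma\zeta|Y|,$$

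and $|Yv_s-c|^2\le(1+\zeta|Y|)^2$ for $s\ge t'$. The choice of $\zeta$ and the arithmetic–geometric mean inequality give

$$\pi_t(Y)\ge(1-\gamma)\sigma^2a_t(1+\eta|Y|^2),\qquad\pi_s(Y)\le(1+\gamma)a_{t'}(1+\eta|Y|^2).\tag{3.3}$$

Hence $\pi_s(Y)<(1-\gamma)\pi_t(Y)$ for all $s\ge t'$, and so $F=F^{(t')}$ near $Y$. An evaluation is therefore correct for $F$. A minimization is also correct, since a local minimizer of a strongly convex function on an affine space is its unique minimizer. If all calls are good, the simulated run is the true run on $F$.

**Step 4: the error.** For a good output, the first estimate in (3.3) with $\sigma=1$ gives

$$F(\widehat X)\ge(1-\gamma)a_{T-1}=(1-\gamma)^{3Q+1}\rho.$$

By (3.1), $F(0)\le1/(1-\gamma)$. Evaluating $F$ at $c\sum_tv_t^\top$ gives $0\le F^*\le\eta T/(1-\gamma)$. Therefore

$$\frac{F(\widehat X)-F^*}{F(0)-F^*}\ge(1-\gamma)^{3Q+2}\rho-\eta T\ge(1-\varepsilon)\rho.\qquad∎$$

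**Corollary 3.2.** *Let $k\ge2$ and $q=k(1-\delta)$. Consider smooth strongly convex functions with two-grid factor $\delta$ on the hierarchies of subsection 2.2, with $n$ arbitrary.*

*(i) If $\delta<1-1/k$, the plain $k$V-cycle converges uniformly in $J$ and $n$.*

*(ii) If $\delta>1-1/k$, every $k$-cycle needs, in the worst case, at least $(1-\delta)q^{-J}/(4C_0)$ steps to halve the energy error with probability greater than $1/4$. The plain $k$V-cycle halves it in $O(q^{-J})$ steps.*

*Proof.* The upper bounds follow from (2.2). Fewer steps than stated in (ii) contain at most $K/4$ coarsest-level solves. Theorem 3.1 with $\varepsilon=1/4$ then gives an error ratio of at least $9/16$ with probability at least $3/4$. Averaging over $F$ yields a single function for which this holds. ∎

**Remark 3.3.** Take $m=3$, $\delta=2/3$ and $k=2$, so that the grids are those of the Poisson equation with aggregates of three nodes. Since $2/3<3/4$, the Chebyshev AMLI-cycle converges uniformly for every SPD problem with this two-grid factor. For convex problems on the same grids, every $2$-cycle needs at least a constant times $(3/2)^J$ steps in the worst case.

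**Remark 3.4.** Since $F=F^{(t')}$ near $Y$, Theorem 3.1 remains true if evaluations return derivatives of all orders. Also, Step 3 needs only $a_{t'}\le(1-\gamma)^3\sigma^2a_t$, so any subspace $U$ with $|\Pi_Uc|^2\le1/K$ may be charged as a coarsest-level solve. For the span of the last aggregate on any level, $|\Pi_Uc|^2$ is one of the $r_i$. All other aggregates lie in $\ker b$. Hence Corollary 3.2 also covers cycles with a bounded number of full nonlinear Gauss–Seidel sweeps per visit.

## 4. Problems with Bounded Nonlinearity

We now determine how nonlinear a problem must be before acceleration is lost. Suppose that $F$ and a positive definite quadratic form $H$ both have two-grid factor $\delta$, and that

$$H(Z)\le F(X+Z)-F(X)-\langle\nabla F(X),Z\rangle\le\Lambda H(Z)\quad\text{for all }X,Z.\tag{4.1}$$

The algorithm may address its calls to either $F$ or $H$. Its *cost* is the number of evaluations and coarsest-level solves. Smoothing steps and searches are free.

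**Theorem 4.1.** *Let $\Lambda\ge2$.*

*(i) The energy error of every such pair $(F,H)$ can be halved at cost at most $\min\{\lceil K\rceil,\,2\lceil2\sqrt{\Lambda K}\rceil\}$.*

*(ii) Let $2N+1<\frac1{28}\min\{K,\sqrt{\Lambda K}\}$, let $Q$ be arbitrary, and let $n$ be sufficiently large. For every deterministic algorithm with at most $Q$ calls and cost at most $N$, there is such a pair on $V^n$ with*

$$F(\widehat X)-F^*>\tfrac12\bigl(F(0)-F^*\bigr).$$

We first construct the pair for (ii) and prove two lemmas about it.

### 4.1. The Construction

Let $T=2N+1$, so that $T<K/28$. For orthonormal $v_1,\dots,v_T\in\mathbb R^n$, write $x_t=Xv_t$ and $u_t=b(x_t)$. For $x\in V$, write $x^\perp=x-b(x)c$. Define

$$H(X)=|X|^2+\frac K4\sum_{t=2}^T(u_t-u_{t-1})^2-\frac14\sum_{t\text{ even}}|x_t-x_{t-1}|^2.$$

For $w=(w_1,\dots,w_T)\in V^T$, write $\omega_t=b(w_t)$ and define

$$R(w)=\sum_t|w_t^\perp|^2+R_0(\omega),\qquad R_0(\omega)=\omega_1^2+K\sum_{t=2}^T(\omega_t-\omega_{t-1})^2.$$

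The Cauchy–Schwarz inequality gives

$$\omega_t^2\le(1+T/K)R_0(\omega)\le2R_0(\omega).\tag{4.2}$$

Finally, put

$$\varphi(x)=(b(x)-1)^2+\tfrac13|x^\perp|^2,\qquad a_t=(1-6/K)^{t-1},\qquad\lambda=(\Lambda-1)/4,$$

and

$$G_r(X)=\min_{w\in V^T}\Bigl\{\max_{t\le r}a_t\varphi(x_t+w_t)+R(w)\Bigr\},\qquad G=G_T,\qquad F=H+\lambda G.$$

The function $G_r$ depends only on $x_1,\dots,x_r$, and $G_r\le G$.

Write the maximum as a maximum over convex combinations. The minimax theorem then gives, at each fixed $X$, weights $\mu_t\ge0$ with $\sum_t\mu_t\le1$ for which the maximum can be replaced by $\sum_{t\le r}\mu_t\varphi(x_t+w_t)$. The replacement changes neither the optimal $w$ nor the value at that $X$. At other points it gives a minorant of $G_r$.

**Lemma 4.2.** *The pair $(F,H)$ satisfies (4.1), and both functions have two-grid factor $\delta$.*

*Proof.* The pairs $(t-1,t)$ with $t$ even are disjoint, so the last term of $H$ has absolute value at most $|X|^2/2$. Hence $H$ has the form (2.5) with $M\succeq I/2$, and

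$$R(x_1,\dots,x_T)\le|X|^2+K\sum_{t=2}^T(u_t-u_{t-1})^2\le4H(X).$$

Each $G_r$ is the Moreau envelope of a convex function with respect to $R$. It is therefore differentiable, and its first-order Taylor remainder lies between $0$ and $R$. This proves (4.1).

To apply Lemma 2.2 to $F$, fix $Y$ and take the weights $\mu_t$ for $G$ at $Y$. The corresponding minorant of $G$ is

$$\sum_t\nu_t|x_t^\perp|^2+h(u),\qquad\nu_t=\frac{\mu_t}{3+\mu_t},\qquad h(u)=\min_\omega\Bigl\{\sum_t\mu_t(u_t+\omega_t-1)^2+R_0(\omega)\Bigr\}.$$

By (4.2), $R_0(\omega)\ge\frac12\sum_t\mu_t\omega_t^2$. The homogeneous quadratic part of $h$ is therefore at least

$$\min_\omega\sum_t\mu_t\bigl[(u_t+\omega_t)^2+\tfrac12\omega_t^2\bigr]=\tfrac13\sum_t\mu_tu_t^2\ge\sum_t\nu_tu_t^2.$$

So the minorant equals $\sum_t\nu_t|x_t|^2$ plus a convex function of $u$. Multiplying by $\lambda$ and adding $H$ gives a minorant of $F$ of the form (2.5) that touches $F$ at $Y$. ∎

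**Lemma 4.3.** *If $y_t=0$ for $t>r$ and $y_r\in V_J$, then $G(Y)=G_r(Y)$.*

*Proof.* Let $w$ be optimal for $G_r(Y)$. The variables $w_t$ with $t>r$ occur only in $R$, so they all equal $\omega_rc$. In terms of the weights for $G_r$ at $Y$,

$$y_r^\perp+w_r^\perp=\frac{y_r^\perp}{1+\mu_r/3},\qquad0\le\mu_r\le1.$$

Put $\beta=b(y_r)$. By (2.3), $|y_r^\perp|^2=(K-1)\beta^2$. Minimizing over $\beta$, we obtain

$$\varphi(y_r+w_r)\ge(\beta+\omega_r-1)^2+\tfrac3{16}(K-1)\beta^2\ge\Bigl(1-\frac{16}{3K+13}\Bigr)(\omega_r-1)^2.$$

The factor on the right is at least $1-6/K$. Hence, for $t>r$,

$$a_t\varphi(y_t+w_t)=a_t(\omega_r-1)^2\le a_r\varphi(y_r+w_r).$$

Using the same $w$ for $G$ gives $G(Y)\le G_r(Y)$. ∎

### 4.2. Proof of Theorem 4.1

*Part (i).* By Proposition 2.1, $\lceil K\rceil$ V-cycles for $F$ suffice.

Alternatively, use one V-cycle for $H$ as a preconditioner. Its error operator is $E^*E$, where $E$ is that of the cycle without postsmoothing and the adjoint refers to $H$. Proposition 2.1 gives $\|E\|_H^2\le1-1/K$, so the preconditioned form has condition number at most $K$. By (4.1), $F$ has condition number at most $\Lambda K$ in the inner product defined by this preconditioner.

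Nesterov's method then multiplies the energy error by at most $2(1-1/\sqrt{\Lambda K})^i$ in $i$ steps [8, section 2.2]. Each step has cost two, and $i=\lceil2\sqrt{\Lambda K}\rceil$ suffices.

*Part (ii).* We choose the $v_t$ during the run. Before a call, $v_1,\dots,v_j$ are fixed, where $j$ is twice the cost incurred so far. When a charged call is submitted, we fix $v_{j+1}$ and $v_{j+2}$.

Each new vector is chosen orthogonal to the earlier ones and to the rows of all data submitted so far. These data are the points $X$, bases of the spaces $D$, and Riesz representatives of the functionals $\tau$. At the end, the remaining vectors are also chosen orthogonal to the rows of $\widehat X$. This is possible if $n\ge T+(Q+1)(Q+2)d$.

Thus the data of each call have zero components for $t>j$. On the orthogonal complement of all the $v_t$, both $F$ and $H$ reduce to a separate term $|\cdot|^2$. To show that the answers are independent of later choices, it therefore suffices to check that they have no components along vectors not yet fixed. We do this for $F$. The case of $H$ follows by setting $\lambda=0$.

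- *Search.* Every point of $X+D$ has $x_t=0$ for $t>j$, so $F$ is already determined on $X+D$.
- *Smoothing.* On $X+U^n$, the components $y_t$ with $t>j$ lie in $U\subset\ker b$. Since $j$ is even, changing all their signs preserves $H$. It also preserves $G$, $\tau$ and the feasible set. By uniqueness, these components vanish at the minimizer.
- *Evaluation.* Lemma 4.3 with $r=j+1$ gives $G(X)=G_r(X)$. Since $G\ge G_r$, the gradients agree too. Hence $\nabla F(X)$ has no components beyond $j+1$.
- *Coarsest-level solve.* Let $r=j+1$, and minimize $H+\lambda G_r-\tau$ over $Y=X+Z$ with $Z\in V_J^n$. By (2.3), the difference terms of $H(Z)$ with $t$ even cancel, including the term that couples $r$ to $r+1$. Also, $\nabla H(X)$ has no components beyond $r$. The variables $z_t$ with $t>r$ therefore occur only in a separate positive definite form, and they vanish at the minimizer. Since $y_r=z_r\in V_J$, Lemma 4.3 gives $G(Y)=G_r(Y)$. As $G\ge G_r$, the point $Y$ also minimizes $F-\tau$.

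The run is therefore consistent with the final pair $(F,H)$. Since $j\le2N<T$ at the end, $\widehat Xv_T=0$. By (4.2) and Bernoulli's inequality,

$$F(\widehat X)\ge\lambda\min_{\omega\in\mathbb R}\Bigl\{a_T(\omega-1)^2+\frac{\omega^2}{1+T/K}\Bigr\}\ge\frac{\lambda a_T}{2+T/K}\ge\frac\lambda2\Bigl(1-\frac{7T}K\Bigr).$$

At $X=sc\sum_tv_t^\top$, the choice $w_t=(1-s)c/2$ gives $F(X)\le Ts^2+\frac\lambda2(1-s)^2$. Taking $s=0$, and then minimizing over $s$, we find

$$F(0)\le\frac\lambda2,\qquad F^*\le\frac\lambda2\Bigl(1-\frac\lambda{2T+\lambda}\Bigr).$$

It follows that $F(\widehat X)>\frac12(F(0)+F^*)$ provided that $28T^2+14T\lambda<\lambda K$. The hypothesis gives $14T\lambda<\lambda K/2$. Since $\Lambda\le8\lambda$, it also gives $28T^2<\Lambda K/28<\lambda K/2$. ∎

**Remark 4.4.** In this cost model and for large $K$, one of two classical methods is always optimal up to a constant among deterministic algorithms. For $\Lambda\le K$, it is Nesterov's method on the finest level, preconditioned by a fixed linear V-cycle. For $\Lambda\ge K$, it is the plain nonlinear V-cycle.

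The theorem also shows how much nonlinearity an accelerated cycle can tolerate. Let $1-1/k<\delta<1-1/k^2$, which is the range gained by acceleration for SPD systems. A deterministic $k$-cycle can converge uniformly on the class (4.1) only if $\Lambda=O\bigl((k^2(1-\delta))^J\bigr)$.

## 5. Nonsymmetric Linear Systems

We now turn to the linear extension proposed in [9]. Let $g\in\mathbb R^n$ and $C\in\mathbb R^{n\times n}$ with $C+C^\top\succeq0$. We seek $X^*\in V^n$ such that

$$\langle X^*,Z\rangle+\bigl(Cb(X^*)\bigr)\cdot b(Z)=g\cdot b(Z)\qquad\text{for all }Z\in V^n.\tag{5.1}$$

This is a positive definite system of diffusion equations coupled by a nonsymmetric Robin condition.

The algorithm knows $g$ but not $C$. An evaluation is now a product with the system matrix. Smoothing and coarsest-level solves are Galerkin solves over the same affine spaces as before, with arbitrary right-hand sides. Each of these three operations may also be applied to the transpose. Galerkin solves on search spaces can be assembled from products.

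The proof below uses the adaptive rotation argument of [6]. A related exact lower bound for resolvents of nonlinear monotone operators is given in [11].

**Theorem 5.1.** *(i) For every problem (5.1) and on every level, the two-grid error operator with pre- and postsmoothing has norm at most $\delta$ with respect to $|\cdot|$.*

*(ii) Given $N$, $Q$ and $\varepsilon>0$, let $n$ be sufficiently large. For every deterministic algorithm with at most $Q$ calls, including at most $N$ coarsest-level solves, there is a problem (5.1) with $X^*\ne0$ and*

$$|\widehat X-X^*|\ge(1-\varepsilon)\Bigl(\frac{K-1}{K+1}\Bigr)^N|X^*|.$$

*(iii) Starting from $0$, $N$ V-cycles over-relaxed by the factor $2K/(K+1)$ leave an error of at most $\bigl(\frac{K-1}{K+1}\bigr)^N|X^*|$ on every problem (5.1).*

*In particular, no deterministic $k$-cycle converges uniformly on these problems if $\delta>1-1/k$.*

*Proof.* (i) Since $W_\ell\subset\ker b$, smoothing acts on the error as the orthogonal projection $S_\ell$. Let $e$ and $e'$ be the errors after pre- and postsmoothing. By (2.4), the coarse Galerkin equation is equivalent to

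$$\frac{\langle e-e',Y\rangle}{1-\delta}-\langle e,Y\rangle=\bigl(Cb(e')\bigr)\cdot b(Y)\qquad\text{for all }Y\in S_\ell V_\ell^n.$$

Taking $Y=e'$ gives $|e'|^2\le\delta\langle e,e'\rangle$, and so $|e'|\le\delta|e|$.

(ii) The solution is $X^*=cy^\top$ with $y=(I+C)^{-1}g$. Thus $|X^*|=\|y\|_2$ and $|\widehat X-X^*|\ge\|b(\widehat X)-y\|_2$.

Smoothing does not involve $C$. An evaluation amounts to applying $C$ or its transpose to one known vector. By (2.3), a coarsest-level solve amounts to applying $(KI+C)^{-1}$ or its transpose to one known vector.

Let $g$ be a unit vector and let $\Sigma$ be the cyclic shift on $\mathbb R^L$. For $\lambda>0$ and an isometry $P:\mathbb R^L\to\mathbb R^n$ with $Pe_1=g$, take

$$C=\lambda(I-P\Sigma P^\top).$$

Then $y$ is a multiple of $P\psi(\Sigma)e_1$, where $\psi(z)=1/(1-\alpha z)$ and $\alpha=\lambda/(1+\lambda)$.

We may assume that exactly $Q$ calls are made. Put $\alpha_j=\lambda/(K+\lambda)$ if call $j$ is a coarsest-level solve, and $\alpha_j=0$ otherwise. With $p$ ranging over real polynomials, define the increasing spaces

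$$\mathcal R_i=\Bigl\{\frac{p(z)}{\prod_{j\le i}(1-\alpha_jz)(z-\alpha_j)}:\deg p\le2i\Bigr\},\qquad E_i=\{f(\Sigma)e_1:f\in\mathcal R_i\}.$$

The operator used in call $i$ maps $PE_{i-1}$ into $PE_i$. It acts as a known scalar on the orthogonal complement of the range of $P$.

We define $P$ on $E_i$ only when call $i$ is submitted, choosing the new directions orthogonal to $PE_{i-1}$ and to all vectors submitted so far. At the end, we complete $P$ in the same way, also orthogonally to $b(\widehat X)$. This is possible for $n\ge L+Q+1$. The vector submitted in call $i$ is mapped by $P^\top$ into $E_{i-1}$, so each answer is independent of later choices. Likewise, $P^\top b(\widehat X)\in E_Q$.

The relative error is thus at least the relative distance from $\psi(\Sigma)e_1$ to $E_Q$. Now $\|f(\Sigma)e_1\|_2^2$ is the mean of $|f|^2$ over the $L$th roots of unity. As $L\to\infty$, the relevant Gram matrices converge, and the relative distance tends to that from $\psi$ to $\mathcal R_Q$ in $L^2$ of the unit circle. The convergence is uniform over the finitely many possible sequences $(\alpha_j)$.

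Consider the Blaschke product

$$B(z)=z\prod_{j\le Q}\frac{z-\alpha_j}{1-\alpha_jz}.$$

For $f\in\mathcal R_Q$ with numerator $p$, we have on the unit circle

$$f\,\overline{B\psi}=\frac{p(z)}{(z-\alpha)\prod_j(z-\alpha_j)^2}.$$

The right-hand side is analytic for $|z|\ge1$ and vanishes at infinity, so its mean is zero. Hence $B\psi\perp\mathcal R_Q$. Moreover, $\|B\psi\|=\|\psi\|$, and Cauchy's formula gives $(B\psi,\psi)=B(\alpha)\|\psi\|^2$. The relative distance is therefore at least

$$B(\alpha)\ge\alpha^{Q+1}\Bigl(\frac{\lambda(K-1)}{K+\lambda(K+1)}\Bigr)^N.$$

Choosing first $\lambda$ and then $L$ large proves (ii).

(iii) Smoothing leaves $X=cu^\top$ unchanged, and the successive postsmoothing steps map $z\in V_J$ to $b(z)c$. A V-cycle therefore replaces $u$ by $u+(KI+C)^{-1}(g-(I+C)u)$. With the stated over-relaxation, the error operator is

$$\frac{K-1}{K+1}\,(KI-C)(KI+C)^{-1}.$$

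Its norm is at most $(K-1)/(K+1)$ because $C+C^\top\succeq0$.

Finally, if $\delta>1-1/k$, then $k^J/K\to0$. For any fixed number of $k$-cycles, the factor $\bigl(\frac{K-1}{K+1}\bigr)^N$ in (ii) therefore tends to one as $J\to\infty$. ∎

## 6. Conclusions

For SPD systems, acceleration raises the two-grid threshold from $1-1/k$ to $1-1/k^2$. We have shown that, in the black-box model of subsection 2.3, no part of this gain extends to general smooth strongly convex problems. For deterministic methods, the same is true of nonsymmetric positive definite systems. In the convex case, the deterministic complexity $\min\{K,\sqrt{\Lambda K}\}$ describes the transition between the accelerated and unaccelerated regimes. A convergence theory that extends the advantage of the H- or N-cycle must therefore assume more than a two-grid bound, for example a bound on the nonlinearity or on the nonsymmetric part.

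Three questions remain open. The first is the borderline case $\delta=1-1/k$, where the plain cycle needs $O(J)$ steps and our lower bound is only a constant. The second is whether the convex threshold improves when (2.1) is assumed for all linear perturbations of $F$. The third is whether similar lower bounds hold for scalar problems with local coupling.

## References

[1] D. Adil, B. Bullins, A. Jambulapati, and A. Sidford, *Convex optimization with p-norm oracles*, arXiv:2410.24158, (2024).

[2] O. Axelsson and P. S. Vassilevski, *Algebraic multilevel preconditioning methods, I*, Numer. Math., 56 (1989), pp. 157–177.

[3] A. Brandt, *Multi-level adaptive solutions to boundary-value problems*, Math. Comp., 31 (1977), pp. 333–390.

[4] R.-A. Dragomir, A. B. Taylor, A. d'Aspremont, and J. Bolte, *Optimal complexity and certification of Bregman first-order methods*, Math. Program., 194 (2022), pp. 41–83.

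[5] C. Guzmán and A. Nemirovski, *On lower complexity bounds for large-scale smooth convex optimization*, J. Complexity, 31 (2015), pp. 1–14.

[6] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992), pp. 153–175.

[7] A. S. Nemirovsky and D. B. Yudin, *Problem complexity and method efficiency in optimization*, Wiley, (1983).

[8] Y. Nesterov, *Lectures on convex optimization*, Springer, (2018).

[9] C. Niu and X. Hu, *Momentum accelerated multigrid methods*, arXiv:2006.16986, (2020). Later revised with Y. He as *Rejuvenating AMLI-cycle: From Chebyshev polynomials to momentum acceleration*.

[10] Y. Notay and P. S. Vassilevski, *Recursive Krylov-based multigrid cycles*, Numer. Linear Algebra Appl., 15 (2008), pp. 473–487.

[11] J. Park and E. K. Ryu, *Exact optimal accelerated complexity for fixed-point iterations*, International Conference on Machine Learning, (2022).

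[12] X.-C. Tai and J. Xu, *Global and uniform convergence of subspace correction methods for some convex optimization problems*, Math. Comp., 71 (2002), pp. 105–124.

[13] P. S. Vassilevski, *Multilevel block factorization preconditioners*, Springer, (2008).

[14] B. Woodworth and N. Srebro, *Tight complexity bounds for optimizing composite objectives*, Advances in Neural Information Processing Systems, 29 (2016).
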